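# DyCe: Minimax-Optimal Learning of Shields and State-Augmented MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic shields enforce a cost constraint by adding a risk budget to the state. In a stochastic environment, this budget must be divided among successor states, and the price of each division must be learned. We determine how much data this takes. Our method, Dyadic Certification (DyCe), applies to any finite augmentation of an unknown MDP. With horizon $H$ and $N$ samples per original state–action pair, it returns a critic that satisfies the Bellman inequality of the *true* environment exactly and is $\tilde O(\sqrt{H/N})$-optimal. This holds for every $N$, and the size of the augmentation enters only through a logarithm. We deduce a shield for stochastic environments that is exactly safe and preserves near-optimality, and we settle, up to logarithms, the minimax sample complexity of constrained RL with different reward and cost discount factors. Without a simulator, DyCe has regret $\tilde O(\sqrt{SAK})$ over $K$ episodes, for every $K$. Even with no augmentation, this removes the additive $S^2A$ term from the best bound we know for time-homogeneous MDPs.

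## 1 Introduction

An agent that must keep its expected cost below a threshold generally needs memory. When reward and cost are discounted differently, an optimal memoryless policy need not exist [7]. Hamel-De le Court, Ohlmann and Belardinelli [1] supply this memory as a risk budget. Their shield, ProSh, uses a learned cost critic to restrict how the budget is spent.

Their analysis leaves two gaps. First, optimality is proved only in deterministic environments. For the stochastic case, they suggest learning how to allocate risk among successors. Second, a critic error $\Delta$ permits a violation of $2\Delta/(1-\gamma_c)$. Reducing this to $\varepsilon$, in normalized units, takes on the order of $(1-\gamma_c)^{-3}\varepsilon^{-2}$ samples per pair [12].

Behind both gaps lies a general question: *does augmenting an MDP make it harder to learn?* The same transition is used under many budgets and at many times, so its samples should be shared. But a critic computed from shared samples overfits them.

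We show that augmentation costs only logarithmic factors. Our contributions are as follows.

1. We introduce DyCe, which learns a near-optimal policy for any finite augmentation, together with a certificate that is valid in the true environment (Theorem 1).
2. We build a shield that is exactly safe and near-optimal in stochastic environments, from $\tilde O\big((1-\gamma_r)^{-1}\varepsilon_r^{-2}+(1-\gamma_c)^{-1}\varepsilon_c^{-2}\big)$ samples per pair (Theorem 2).
3. We show that this many samples are needed even to output one safe, near-optimal policy (Theorem 3).
4. We give an online version with optimal regret for every number of episodes (Theorem 4).

All proofs are in the appendix.

**Related Work.** We discuss the results closest to ours.

**Shielding** for RL originates in [6]. Budget shields for known models appear in [2], and limits on permissiveness in [5]. The shields of [3, 4] use uncertainty sets of transition functions. We never need an accurate transition function, and $N$ may be much smaller than the number of successors.

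**Constrained MDPs with two discount factors** have been studied as planning problems [7, 8]. The minimax learning results we know concern one discount factor or one horizon [9, 10, 11].

**Learning from a simulator** is understood for stationary discounted problems [12, 13, 14, 15]. The leave-one-out arguments of [14, 15] use the fact that the data of one pair affect the solution through a single number. This already fails when the memory is a clock. Finite-horizon analyses lose a factor of up to $\min\{H,S\}$ [16], require high accuracy [13], or have a lower-order term that grows with $S$ [17].

**Online learning** in time-homogeneous MDPs with total reward at most one has regret $\tilde O(\sqrt{SAK}+S^2A)$ [18]. Terms quadratic in $S$ also occur for CVaR budgets [20] and reward machines [21]. Zhang, Chen, Lee and Du [19] removed them for time-*inhomogeneous* MDPs, where samples are not shared across steps. Applied to a homogeneous MDP, their bound loses a factor $\sqrt H$.

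**Techniques.** We borrow monotone variance corrections from [18], the total-variance argument from [12], and the union bound over sampling histories from [19]. Our schedule has the shape of a Fenwick tree [22], and our count of failed tests resembles the witness argument of [23]. To our knowledge, the dyadic assignment of samples to backups and the comparison argument for it are new.

## 2 Background

### 2.1 Key Concepts

A **constrained MDP** (CMDP) has $S$ states, $A$ actions, unknown transition distributions $P_{s,a}$, and known rewards and costs $r,c\in[0,1]$. Policies may use memory and randomization. A policy is *flipping* if it mixes at most two actions at each step.

**Discounted expectations** are normalized:

$$\mathcal R(\pi)=(1-\gamma_r)\,\mathbb E\sum_{t\ge0}\gamma_r^t r_t,\qquad \mathcal C(\pi)=(1-\gamma_c)\,\mathbb E\sum_{t\ge0}\gamma_c^t c_t .$$

Here $\gamma_r,\gamma_c\in(0,1)$. We set $H_r=1/(1-\gamma_r)$, $H_c=1/(1-\gamma_c)$ and $\mathrm{OPT}(d)=\sup\{\mathcal R(\pi):\mathcal C(\pi)\le d\}$ for $d\le1$. The notation $\tilde O$ hides factors polylogarithmic in the sizes, horizons, number of episodes, inverse accuracies and $1/\delta$.

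### 2.2 Reinforcement Learning Problems

**Definition 1 (Augmentation).** Let $(P_z)$ be unknown distributions of outcomes, indexed by $Z$ *labels*. An augmentation of horizon $H$ consists of the following known objects:

- disjoint finite layers of states $X_0,\dots,X_H$, and a terminal reward $g_H:X_H\to[0,1]$;
- for each $\xi\in X_t$ with $t<H$, its own nonempty finite set of actions;
- for each such action $u$, a label $z(u)$, a reward $g(u)\ge0$, and a map $f_u$ from outcomes to $X_{t+1}$.

Playing $u$ draws and reveals $\omega\sim P_{z(u)}$, and moves to $f_u(\omega)$. We write $M$ for the total number of actions, $V^\pi$ for the expected total reward, and $P_uW=\mathbb E\,W(f_u(\omega))$. We assume that the optimal value satisfies $V^*\le1$ everywhere.

For a CMDP, labels are state–action pairs and outcomes are successor states, so $Z=SA$. An augmented state may contain a clock, a discretized budget or the state of an automaton. Thus $M$ can be far larger than $Z$.

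**Definition 2 (Learning problems).** A *certificate* is a deterministic policy $\hat\pi$ and a $[0,1]$-valued function $W$, equal to $g_H$ on $X_H$, such that

$$W(\xi)\le g(u)+P_uW\qquad\text{for every nonterminal }\xi\text{ and }u=\hat\pi(\xi).$$

Backward induction gives $W\le V^{\hat\pi}$. The *augmented problem* asks for a certificate with $W$ close to $V^*$.

The *constrained problem* (CRLP) assumes that the threshold $d-\varepsilon_c$ is feasible. It asks for a policy with $\mathcal C(\pi)\le d$ and $\mathcal R(\pi)\ge\mathrm{OPT}(d-\varepsilon_c)-\varepsilon_r$.

**Two motivating examples.** Ignore discounting and let $d=1/2$. The initial state leads to $s_1$ or $s_2$ with equal probability. Only $s_1$ offers an optional action, with reward and cost one. The minimal cost is zero everywhere, so ProSh gives both successors the same budget and earns $1/4$. The optimum gives budget one to $s_1$ and zero to $s_2$, and earns $1/2$. To permit this, a shield must learn the mean of the allocation.

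Such means cannot simply be read from the empirical model. Take one label, uniform on a set of size much larger than $N^2$, and let $H\le N$. The augmentation stores the first outcome and pays one if it recurs. The empirical value of a stored outcome is of order $H/N$ if that outcome was sampled, and zero otherwise. The empirical and true means of this function therefore differ by order $H/N$, although both variances are negligible. For a function independent of the data, the difference would be $\tilde O(1/N)$.

## 3 DyCe: Theoretical Foundations

### 3.1 Dyadic Certification

Fix $\varepsilon\in(0,1]$ and put

$$k=\lfloor\log_2H\rfloor+1,\qquad J=2k+2,\qquad \eta=\varepsilon/(6J).$$

Given distributions $p=(p_z)$, margins $b_z\ge0$ and an integer $j$ with $|j|\le J$, define

$$\mathcal E^j_{p_z}(F)=p_zF-j\big(\eta\operatorname{Var}_{p_z}F+b_z\big),$$

$$T^j_pW(\xi)=\max_{u\text{ at }\xi}\ \operatorname{clip}_{[0,1]}\Big(g(u)+\mathcal E^j_{p_{z(u)}}(W\circ f_u)\Big).$$

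The index $j$ measures pessimism. We write $W_t$ for the restriction of $W$ to $X_t$.

For $t<H$, let $2^{i(t)-1}$ be the largest power of two dividing $H-t$. We call $i(t)\in\{1,\dots,k\}$ the *level* of $t$, and we set $t^+=t+2^{i(t)-1}$.

> **Algorithm 1: DyCe**
>
> **Input:** batches $0,\dots,k$ with empirical distributions $\hat P^0,\dots,\hat P^k$; margins $b_z$; a shift $j_0\in\{0,-J\}$.
>
> 1. Set $\hat T_i=T^{\,j_0+2i+1}_{\hat P^i}$ and $W_H=g_H$.
> 2. For $t=H-1,\dots,0$, set $W_t=(\hat T_{i(t)})^{\,t^+-t}\,W_{t^+}$, discarding the intermediate iterates.
> 3. For $\xi\in X_t$, let $\hat\pi(\xi)$ attain the maximum in $\hat T_0W_{t+1}(\xi)$.

For $H=8$, for example,

$$W_0=\hat T_4^{\,8}W_8,\qquad W_1=\hat T_1\hat T_2^{\,2}\hat T_3^{\,4}W_8 .$$

Thus $W_0$ is not computed from $W_1$. Both are computed from a function that is independent of all the batches involved. This lets us compare them without a generalization bound for the overfitted iterates. The algorithm backs up each layer at most $k+1$ times.

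Suppose that we have a fixed number $N_z$ of independent samples of each $P_z$. Split them into batches of size $n_z=\lfloor N_z/(k+1)\rfloor$, and take

$$j_0=0,\qquad L=\log\frac{4M(k+2)^2}{\delta},\qquad b_z=\frac{3L}{\eta n_z}.$$

If $n_z=0$, actions with label $z$ receive the value zero in every backup.

**Theorem 1 (Certification).** *With probability at least $1-\delta$, Algorithm 1 returns a certificate such that, for every policy $\pi$ and state $\xi$,*

$$V^\pi(\xi)-W(\xi)\le\varepsilon+2\,\mathbb E^\pi_\xi\sum_t\min\Big\{1,\frac{18J^3L}{\varepsilon N_{z(u_t)}}\Big\}.$$

*If $N_z\ge N$ for all $z$, the choice $\varepsilon=\min\{1,6\sqrt{J^3LH/N}\}$ gives*

$$V^*-V^{\hat\pi}\le V^*-W\le12\sqrt{J^3LH/N}.$$

The certificate is valid however sparse the data are. Competing with a policy requires data only along the trajectories of that policy.

**Remark 1.** An augmentation may also contain random moves with a known distribution, such as the agent's coin flips. For these we use the true distribution in every batch, and $b_z=0$. They do not count in $Z$ or in the sum above.

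### 3.2 Shields, Safety and Optimality

We let the agent choose among several allocations of risk.

**Definition 3 (Shield).** A shield is a finite family of *allocations* $V^\theta(s)\in[0,1]$ and *prices* $Q^\theta(s,a)$ such that $V^\theta(s)\ge V_b(s):=\min_{\theta',a}Q^{\theta'}(s,a)$. It is *sound* if, for all $\theta,s,a$,

$$Q^\theta(s,a)\ge(1-\gamma_c)c(s,a)+\gamma_cP_{s,a}V^\theta .$$

A state–budget pair $(s,x)$ is *admissible* if $x\ge V_b(s)$. There, a *shielded policy* draws an action $a$, an index $\theta$ and a slack $\sigma\ge0$, subject to

$$\mathbb E\big[Q^\theta(s,a)+\gamma_c\sigma\big]\le x.$$

It then moves to $(s',V^\theta(s')+\sigma)$, which is again admissible.

Up to normalization, ProSh is the case of one allocation.

**Theorem 2 (Safety and near-optimality).** *Let $\varepsilon_r,\varepsilon_c\in(0,1]$. From*

$$N=\tilde O\Big(\frac{H_r}{\varepsilon_r^2}+\frac{H_c}{\varepsilon_c^2}\Big)$$

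*samples per pair, one can compute a shield, in time polynomial in $S$, $A$ and $N$, for which the following hold with probability at least $1-\delta$.*

1. *The shield is sound, and every shielded policy started at an admissible $(s,x)$ has cost at most $x$.*
2. *For every initial state $s$ and every $d$ such that $d-\varepsilon_c$ is feasible, $(s,d)$ is admissible. Moreover, one can compute a shielded flipping policy from $(s,d)$ with reward at least $\mathrm{OPT}(d-\varepsilon_c)-\varepsilon_r$.*

Part 1 covers every policy that any learner tries behind the shield, for any length of training.

If some policy has cost at most $d-\zeta$, mixing with it gives $\mathrm{OPT}(d-\zeta\varepsilon)\ge\mathrm{OPT}(d)-\varepsilon$. So $\tilde O\big((H_r+H_c/\zeta^2)/\varepsilon^2\big)$ samples per pair give exact feasibility and $\varepsilon$-optimality. For equal discount factors, this is the rate of [9].

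**Theorem 3 (Lower bound).** *Let $\gamma_r,\gamma_c\ge1/2$, $\varepsilon_r,\varepsilon_c\le1/96$, $S\ge4$ and $A\ge2$. Suppose that an algorithm adaptively draws at most $T$ samples and solves every instance of CRLP with probability at least $9/10$. Then*

$$T=\Omega\Big(SA\Big(\frac{H_r}{\varepsilon_r^2}+\frac{H_c}{\varepsilon_c^2}\Big)\Big).$$

## 4 Safe RL without a Simulator

### 4.1 Learning Algorithm

The learner now plays $K$ episodes. Each initial state $\xi^e\in X_0$ may depend on the past. The sample counts depend on the samples themselves, so Theorem 1 no longer applies. We make the learner check the comparisons on which the analysis rests.

**Definition 4 (Tests and barriers).** An empirical distribution $\hat p$ of $n$ samples *passes the test against $p$ on $F$ at confidence $\Lambda$* if

$$|\hat pF-pF|+\tfrac12|\operatorname{Var}_{\hat p}F-\operatorname{Var}_pF|\le\eta\operatorname{Var}_pF+\frac{3\Lambda}{\eta n}.$$

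The *barrier of time $t$ relative to $p=(p_z)$* is defined by

$$U_{t^+}=W_{t^+},\qquad U_\tau=T_p^{\,j_0+2i(t)}U_{\tau+1}\quad(t\le\tau<t^+).$$

Its *tests* compare $\hat P^{i'}_{z(u)}$ against $p_{z(u)}$ on $U\circ f_u$, for all $i'\le i(t)$ and all actions $u$ in layers $t,\dots,t^+-1$ whose label has data.

Cut the successive outcomes of each label $z$ into *blocks* $B=(z,q)$, for $q=0,1,\dots$. Block $B$ consists of $k+1$ batches of size $n_B=2^q$. At most

$$G=Z\big(\lfloor\log_2(KH)\rfloor+1\big)$$

blocks can be completed. Put $L'=k\log(48J^2G^3M/\delta)$.

The learner keeps a word $w$ whose letters are these blocks. The *plan of $w$* is computed as follows.

- Each label uses its highest block $B$ occurring in $w$. Its confidence $\Lambda_B$ is $L'$ times the number of occurrences of $B$, and $b_z=3\Lambda_B/(\eta n_B)$.
- Actions whose label has no block receive the value one in every backup.
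- Algorithm 1 is run with the optimistic shift $j_0=-J$.
- For each $t$, the barrier is computed relative to the *pooled* distribution of batches $0,\dots,i(t)$. Its tests are evaluated at the confidences $\Lambda_B$.

> **Algorithm 2: Online DyCe**
>
> Start with the empty word $w$. In each episode:
>
> 1. While the plan of $w$ has a failed test, append the block of one such test to $w$.
> 2. Play the policy of the plan.
> 3. Append every block completed during the episode.

### 4.2 Guarantees

**Theorem 4 (Regret).** *Take $\varepsilon=\min\{1,22\sqrt{J^3GL'/K}\}$, and let $(\pi_e,W^e)$ be the plan played in episode $e$. With probability at least $1-\delta$, at most $2G$ distinct plans are computed, $W^e\ge V^*$ for all $e$, and*

$$\sum_{e=1}^K(V^*-V^{\pi_e})(\xi^e)\le\sum_{e=1}^K(W^e-V^{\pi_e})(\xi^e)\le43\sqrt{J^3GL'K}=\tilde O(\sqrt{ZK}).$$

When the memory is only a clock, this is $\tilde O(\sqrt{SAK})$ for time-homogeneous MDPs. It matches the contextual-bandit lower bound $\Omega(\min\{K,\sqrt{SAK}\})$; see [18]. The bound of [18] has this order only when $K\gtrsim S^3A$.

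**Corollary 1 (Constrained learning).** *For arbitrary $\gamma_r$ and $\gamma_c$, each of the following can be achieved with probability at least $1-\delta$.*

1. *Take a sound shield and an admissible $(s,d)$, and restrict slacks and flipping probabilities to finite grids containing zero. Every training policy has cost at most $d$, and the regret against the best such flipping policy is $\tilde O(\sqrt{SAK})$.*
2. *With no shield and no prior data, if $d$ is feasible, then both $\sum_e(\mathrm{OPT}(d)-\mathcal R(\pi_e))$ and $\sum_e(\mathcal C(\pi_e)-d)$ are at most $\tilde O(\sqrt{SAK})$.*

## 5 Conclusion

Adding memory to an MDP changes its sample complexity and regret only by logarithmic factors. In particular, up to logarithms, an exactly safe and near-optimal shield for a stochastic environment needs no more data than a single safe and near-optimal policy.

Our results concern finitely many unknown distributions. DyCe stores its samples, and its running time is polynomial in the size of the augmentation. We have not optimized the logarithmic factors or run experiments. Extending the method to function approximation remains open.

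## A Theoretical Analysis

Throughout, $\alpha=J\eta=\varepsilon/6\le1/6$.

### A.1 Proof of Theorem 1

We first establish three lemmas.

**Lemma 1 (One backup).** *Let $F$ take values in $[0,1]$.*

1. *The operator $T^j_p$ is monotone on $[0,1]$-valued functions and nonincreasing in $j$.*
2. *If $\hat p$ passes against $p$ on $F$ at confidence $\Lambda$, and the margin is at least $3\Lambda/(\eta n)$, then*
$$\mathcal E_p^{j+1}(F)\le\mathcal E_{\hat p}^{j}(F)\le\mathcal E_p^{j-1}(F).\tag{1}$$
3. *For fixed $F$, the test fails with probability at most $4e^{-\Lambda}$. This holds for independent samples from $p$, and for sampling without replacement from a population with distribution $p$.*

*Proof.* (1) The derivative of $\mathcal E^j_p$ at $F$ in a direction $h\ge0$ is $p\big[h\,(1-2j\eta(F-pF))\big]$. It is nonnegative because $|j|\eta\le1/2$. Clipping and maximization preserve order. The claim about $j$ is immediate.

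(2) The test bounds $|\mathcal E^j_{\hat p}(F)-\mathcal E^j_p(F)|$ by $\eta\operatorname{Var}_pF+b_z$. This is the gap between consecutive indices.

(3) Let $v=\operatorname{Var}_pF$ and $\Delta=\sqrt{2v\Lambda/n}+2\Lambda/(3n)$. Both $F$ and $(F-pF)^2$ lie in $[0,1]$ and have variance at most $v$. By Bernstein's inequality, both empirical means are within $\Delta$ of their expectations, except with probability $4e^{-\Lambda}$. The inequality also holds without replacement, since this can only decrease the expectation of a convex function of the sum [24, Theorem 4].

We have $\operatorname{Var}_{\hat p}F=\hat p(F-pF)^2-(\hat pF-pF)^2$ and $|\hat pF-pF|\le1$. Hence the variances differ by at most $2\Delta$. The left side of the test is therefore at most

$$2\Delta\le\eta v+\frac{2\Lambda}{\eta n}+\frac{4\Lambda}{3n}\le\eta v+\frac{3\Lambda}{\eta n}.\qquad\square$$

An action without data has the same value under every operator, so the comparisons between operators below hold trivially for it.

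**Lemma 2 (Dyadic comparison).** *For fixed margins and $t<H$, the function $W_{t^+}$ depends only on batches with index greater than $i(t)$. If the barrier $U$ of time $t$, relative to any $p$, passes its tests at the confidences defining the margins, then*

$$W_t\le U_t\le\hat T_0W_{t+1}.$$

*Proof.* Write $i=i(t)$. The number $H-t^+$ is a multiple of $2^i$. So either $t^+=H$ or $i(t^+)>i$, and iterating proves the first claim.

If $t<\tau<t^+$, then $H-\tau$ exceeds this multiple by less than $2^{i-1}$. Consequently,

$$i(\tau)<i\qquad\text{and}\qquad\tau^+\le t^+.\tag{2}$$

For $t\le\tau<t^+$ and $i'<i$, inequality (1) gives

$$\hat T_iU_{\tau+1}\le T_p^{\,j_0+2i}U_{\tau+1}=U_\tau,\tag{3}$$

$$\hat T_{i'}U_{\tau+1}\ge T_p^{\,j_0+2i'+2}U_{\tau+1}\ge U_\tau.\tag{4}$$

Iterating (3) with monotonicity yields $W_t=\hat T_i^{\,t^+-t}U_{t^+}\le U_t$.

Next, we show that $W_\tau\ge U_\tau$ for $t<\tau\le t^+$, by downward induction. Equality holds at $t^+$. For smaller $\tau$, (2), the induction hypothesis and (4) give

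$$W_\tau=\hat T_{i(\tau)}^{\,\tau^+-\tau}W_{\tau^+}\ge\hat T_{i(\tau)}^{\,\tau^+-\tau}U_{\tau^+}\ge U_\tau .$$

Finally, (4) with $i'=0$ gives $\hat T_0W_{t+1}\ge\hat T_0U_{t+1}\ge U_t$. $\square$

**Lemma 3 (Total variance).** *Let $W$ take values in $[0,1]$. Along a trajectory of any policy, put $D_t=W(\xi_t)-P_{u_t}W$ and $v_t=P_{u_t}W^2-(P_{u_t}W)^2$. For every stopping time $\tau\le H$,*

$$\mathbb E\sum_{t<\tau}v_t\le1+2\,\mathbb E\sum_{t<\tau}(D_t)_+ .$$

*Proof.* Write $v_t=[P_{u_t}W^2-W(\xi_t)^2]+[W(\xi_t)^2-(P_{u_t}W)^2]$. The first brackets telescope in expectation to at most one. The second bracket is at most $2(D_t)_+$. $\square$

We now prove Theorem 1.

**The good event.** Define the nonrandom function $U^*$ by $U^*_H=g_H$ and $U^*_t=T^J_PU^*_{t+1}$. Consider the following tests against $P$, at confidence $L$:

- (a) the tests of every barrier relative to $P$;
- (b) batch $0$ on $W\circ f_u$, for every $u$;
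- (c) every batch on $U^*\circ f_u$, for every $u$.

In each case, the function is independent of the tested batch. For (a), this is the first claim of Lemma 2. For (b), it holds because $W$ does not use batch $0$.

The intervals $[t,t^+)$ of a given level are disjoint. Each action therefore occurs in at most $k(k+1)+1+(k+1)\le(k+2)^2$ tests. By Lemma 1, all tests pass with probability at least $1-\delta$. Assume that they do.

**Validity.** Let $\xi\in X_t$ and $u=\hat\pi(\xi)$. Lemma 2, test (b) and (1) give

$$W(\xi)\le\hat T_0W_{t+1}(\xi)\le g(u)+P_uW.$$

Clipping does not affect the last inequality, since its right side is nonnegative.

**Accuracy.** By (c) and (1), $\hat T_iU^*_{t+1}\ge U^*_t$ for all $i$ and $t$. Each $W_t$ is a composition of these operators applied to $g_H$. Hence $W\ge U^*$.

Backward induction gives $U^*\le V^*$, so $g(u)+P_uU^*\le1$. Fix $\pi$ and $\xi$, and define $D_t$ and $v_t$ from $U^*$. Put $\beta_t=\min\{1,Jb_{z(u_t)}\}$, with $\beta_t=1$ for a label without data. The definition of $U^*$ gives

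$$g(u_t)-D_t\le\alpha v_t+\beta_t .\tag{5}$$

Let $\Sigma=\mathbb E\sum_tv_t$ and $\Phi=\mathbb E\sum_t\beta_t$. Since $\mathbb E\sum_tD_t\le1$ and $g\ge0$, (5) implies

$$\mathbb E\sum_t(D_t)_+=\mathbb E\sum_tD_t+\mathbb E\sum_t(-D_t)_+\le1+\alpha\Sigma+\Phi.$$

Lemma 3 gives $\Sigma\le3+2\alpha\Sigma+2\Phi$, and so $\Sigma\le6+4\Phi$. Summing (5), we obtain

$$V^\pi(\xi)-W(\xi)\le V^\pi(\xi)-U^*(\xi)\le\alpha\Sigma+\Phi\le\varepsilon+2\Phi .$$

If $n_z\ge1$, then $n_z\ge N_z/J$, so $Jb_z\le18J^3L/(\varepsilon N_z)$. If $n_z=0$, the latter quantity exceeds one. This proves the first bound. The second follows by substitution, and is trivial when $\varepsilon=1$. $\square$

### A.2 Proof of Theorem 2

The next lemma keeps the two horizons separate.

**Lemma 4 (Decaying values).** *Suppose that $V^*\le\kappa_t$ on $X_t$, for a known positive nonincreasing sequence $(\kappa_t)$. From $N$ samples per label, one obtains with probability at least $1-\delta$ a certificate satisfying*

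$$V^*-W\le\tilde O\Big(\max_t\kappa_t\sqrt{(t+1)/N}\Big)\quad\text{on }X_0.$$

*Proof.* Cut the horizon at the times $t_m=2^m-1$. This gives at most $k$ pieces, and piece $m$ has length at most $t_m+1$. Divide the samples and $\delta$ equally among the pieces.

Process them from last to first. Each uses the certificate of the following piece as its terminal reward. This reward is independent of the piece's samples, and is at most $V^*$ if the previous calls succeeded. After division by $\kappa_{t_m}$, Theorem 1 therefore applies.

The certificates concatenate. A change in terminal reward changes the optimal value by at most its sup norm, so the errors add. $\square$

Put $\nu=(\nu_r,\nu_c)=(\varepsilon_r,\varepsilon_c)/6$. Let $H$ be the least integer with $\gamma_r^H\le\nu_r$ and $\gamma_c^H\le\nu_c$. Define the truncated reward and the truncated *saving* by

$$y(\pi)=\mathbb E\sum_{t<H}\Big((1-\gamma_r)\gamma_r^tr_t,\ (1-\gamma_c)\gamma_c^t(1-c_t)\Big).$$

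With $y^\infty(\pi)=(\mathcal R(\pi),1-\mathcal C(\pi))$, we have $y^\infty(\pi)-\nu\le y(\pi)\le y^\infty(\pi)$.

Let $\ell_\lambda(y)=(1-\lambda)y_1+\lambda y_2$, where $\lambda$ ranges over a grid of $[0,1]$ with mesh at most $\min\{\nu_r,\nu_c\}$. Split the data into three parts, one for each of the next three steps. Within a step, all values of $\lambda$ use the same data, and we take a union bound.

**Policies.** For each $\lambda$, apply Lemma 4 to the objective $\ell_\lambda(y)$, with the clock as memory and $\kappa_t=(1-\lambda)\gamma_r^t+\lambda\gamma_c^t$. Since $(t+1)\gamma^{2t}\le1/(1-\gamma)$, the error is

$$\tilde O\Big((1-\lambda)\sqrt{H_r/N}+\lambda\sqrt{H_c/N}\Big).$$

For the stated $N$, this is at most $\ell_\lambda(\nu)$. We obtain a deterministic policy $\pi_\lambda(t,s)$ that is $\ell_\lambda(\nu)$-optimal from every initial state.

**Allocations.** Restrict the actions to those of $\pi_\lambda$, and apply Lemma 4 to each coordinate of $y$ separately. This gives certificates $W^{r,\lambda}$ and $W^{c,\lambda}$. For every initial state $s$, the point $y_\lambda=(W^{r,\lambda}_0(s),W^{c,\lambda}_0(s))$ satisfies

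$$y(\pi_\lambda)-\nu\le y_\lambda\le y(\pi_\lambda).$$

Set $V^{(\lambda,t)}=1-\gamma_c^{-t}W^{c,\lambda}_t$. This function lies in $[0,1]$ and equals one for $t=H$. For $a=\pi_\lambda(t,s)$, the certificate inequality becomes

$$V^{(\lambda,t)}(s)\ge(1-\gamma_c)c(s,a)+\gamma_cP_{s,a}V^{(\lambda,t+1)}.\tag{6}$$

**Prices.** For $\theta=(\lambda,t)$ with $1\le t\le H$, let $Q^\theta(s,a)$ be the least of:

- the number one;
- a Hoeffding upper confidence bound on $(1-\gamma_c)c(s,a)+\gamma_cP_{s,a}V^\theta$, valid simultaneously for all $\theta,s,a$;
- $V^{(\lambda,t-1)}(s)$, when $a=\pi_\lambda(t-1,s)$.

All three are valid upper bounds, the last by (6). The first and third ensure that $V^\theta\ge V_b$. We have thus defined a sound shield.

**Safety.** Under any shielded policy, soundness gives

$$x_t\ge\mathbb E\big[(1-\gamma_c)c_t+\gamma_cx_{t+1}\mid\text{history up to }(s_t,x_t)\big].$$

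Budgets are nonnegative. Iterating yields $\mathcal C\le x_0$.

**Optimality.** Fix $s$ and a policy $\pi$ with $\mathcal C(\pi)\le d-\varepsilon_c$. Adding the errors of truncation, optimization and evaluation gives

$$\ell_\lambda\big(y^\infty(\pi)-3\nu-y_\lambda\big)\le0$$

for each grid point $\lambda$. The two coordinates of the vector in parentheses differ by at most three. For any $\mu\in[0,1]$, the nearest grid point $\lambda$ therefore satisfies

$$\ell_\mu\big(y^\infty(\pi)-6\nu\big)\le\ell_\mu(y_\lambda).$$

By the separating hyperplane theorem, some convex combination of the $y_\lambda$ dominates $y^\infty(\pi)-6\nu$. It hence dominates $(\mathcal R(\pi)-\varepsilon_r,\,1-d)$.

Maximize the first coordinate over the convex combinations whose second coordinate is at least $1-d$. This linear program does not depend on $\pi$, so its value is at least $\mathrm{OPT}(d-\varepsilon_c)-\varepsilon_r$. It has an optimal solution supported on at most two points.

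Draw $\lambda$ from that solution. At time $t<H$, play $\pi_\lambda$ with allocation $(\lambda,t+1)$ and zero slack. Afterwards, play any action with allocation $(\lambda,H)$ and zero slack.

The expected first price is at most $\mathbb E\,V^{(\lambda,0)}(s)\le d$, so $(s,d)$ is admissible. Each later price is at most the current budget. The policy is therefore shielded and flipping, and its reward is at least the value of the program. $\square$

### A.3 Proof of Theorem 3

We use the change-of-measure argument of [25]. Let $(\gamma,\epsilon)$ be either $(\gamma_r,\varepsilon_r)$ or $(\gamma_c,\varepsilon_c)$. Put $h=48\epsilon\le1/2$ and $n=S-3$.

**The instances.** The initial state moves uniformly to one of $n$ states. Each such state $i$ has a hidden action $a_i$, drawn uniformly and independently. Every action remains at $i$ with probability $\gamma$, and otherwise enters a good or a bad sink. Given that it leaves, it enters the good sink with probability $(1+h)/2$ if the action is $a_i$, and $1/2$ otherwise.

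A signal equals one in the good sink, zero in the bad sink, and $1/2$ elsewhere. Its normalized value under a policy is

$$\frac12+\frac{h\gamma^2}{2(1+\gamma)}\cdot\frac1n\sum_iw_i(a_i).$$

Here $w_i$ averages the policy's action distributions on its successive steps at $i$, with weights proportional to $\gamma^{2t}$. It does not depend on the hidden actions. Since $\gamma^2/(1+\gamma)\ge1/6$, an $\epsilon$-optimal policy has *score* $\frac1n\sum_iw_i(a_i)\ge3/4$.

For the reward term, use the signal as reward, with zero cost and $d=1$. For the cost term, use one minus the signal as cost, with zero reward, and let $d$ be the minimal cost plus $\epsilon$. This $d$ is the same for all hidden actions. In both cases, solving CRLP requires $\epsilon$-optimality for the signal. The expected score therefore exceeds $2/3$.

**The bound.** Let $m=12T/n$, and let $T_i$ count the samples drawn at $i$. Then $\frac1n\sum_i\Pr(T_i>m)\le1/12$.

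Fix $i$ and the other hidden actions. Stop the algorithm, with an arbitrary output, just before $T_i$ would exceed $m$. Compare each instance $a_i=a$ with the instance in which $i$ has no special action. One sample of $(i,a)$ contributes Kullback–Leibler divergence

$$\tfrac{1-\gamma}{2}\log\tfrac1{1-h^2}\le(1-\gamma)h^2.$$

Pinsker's inequality and the Cauchy–Schwarz inequality, averaged over $a$, bound $\mathbb E\,w_i(a_i)$ for the stopped algorithm by $1/A+\sqrt{m(1-\gamma)h^2/(2A)}$. Averaging over $i$ gives

$$\frac23\le\frac1{12}+\frac12+\sqrt{\frac{m(1-\gamma)h^2}{2A}}.$$

Thus $T\ge nA/(864(1-\gamma)h^2)$. The larger of the two resulting bounds is at least half their sum. $\square$

### A.4 Proof of Theorem 4

Draw in advance an independent infinite sequence of outcomes for each label, to be read in order. The plan of any fixed word is then a function of these sequences, whether or not the learner produces that word. Each of Steps 1, 2, 3 and 5 excludes an event of probability at most $\delta/4$.

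**Step 1: the word has length less than $2G$.** Otherwise, let $w$ consist of its first $2G$ letters. Let $m_B$ count the occurrences of $B$ after its first. Then $\sum_Bm_B\ge G$.

If $m_B\ge1$, the last occurrence of $B$ was caused by a test that failed at confidence $m_BL'$, in the plan of a proper prefix of $w$. Group these tests by the level of their barrier. Some level $i$ accounts for a set $\mathcal B$ of blocks with $\sum_{B\in\mathcal B}m_B\ge G/k$.

A *witness* specifies $w$, $i$, $\mathcal B$, and a prefix, action and batch for each $B\in\mathcal B$. There are at most $k\,G^{2G}(3GM(k+1))^G$ witnesses.

Fix one. In every block, condition on the batches above $i$ and on the multiset union of batches $0,\dots,i$. By Lemma 2, this determines every barrier of level $i$, for every prefix of $w$. Under this conditioning, each tested batch is a sample without replacement from its pool, and different blocks are independent.

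By Lemma 1, the specified tests all fail with probability at most $4^Ge^{-L'G/k}$. The union bound gives

$$k\big(12G^3M(k+1)e^{-L'/k}\big)^G\le\delta/4.$$

**Step 2: batch zero is accurate on average.** Consider the tests of batch $0$ against the true $P$ on $W\circ f_u$, over all actions and all computed plans. Let $m'_B\ge0$ be the least integer such that those involving $B$ pass at confidence $(m'_B+1)L'$.

Suppose that Step 1 succeeds and $\sum_Bm'_B\ge G$. Pad the final word to length $2G$, and choose integers $0\le m_B\le m'_B$ summing to $G$. For each $m_B\ge1$, specify a prefix and an action whose test fails at confidence $m_BL'$. There are at most $G^{2G}4^G(2GM)^G$ such witnesses.

Fix one, and condition on batches $1,\dots,k$ of all blocks. This determines $W$ for every prefix. The batches numbered zero remain independent. The witness thus has probability at most $4^Ge^{-L'G}$, and the union bound is $(32G^3Me^{-L'})^G\le\delta/4$.

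Let $\Lambda^*_B$ be the final confidence of $B$ plus $(m'_B+1)L'$. Steps 1 and 2 give

$$\sum_B\Lambda^*_B\le4GL'.\tag{7}$$

**Step 3: optimism.** Test every batch of every block against $P$ on the nonrandom functions $V^*\circ f_u$, at confidence $L'$. All these tests pass, except with probability $4MG(k+1)e^{-L'}\le\delta/4$.

Every index $j_0+2i+1$ is at most $-1$. By (1), $\hat T_iV^*_{t+1}\ge V^*_t$ in every plan. Monotonicity gives $W^e\ge V^*$.

**Step 4: one episode.** Fix the plan $(\pi,W)$ of an episode, and condition on the past. With the notation of Lemma 3, put

$$\rho_t=\big(D_t-g(u_t)-\alpha v_t\big)_+\in[0,1].$$

Let $\tau$ be the first time at which $\sum_{t<\tau}\rho_t\ge1$, or $H$ if there is none. Let $Y=\sum_{t<\tau}\rho_t\le2$ and $\Sigma=\mathbb E\sum_{t<\tau}v_t$.

The expected total reward is at most one. Lemma 3 therefore gives $\Sigma\le1+2(1+\alpha\Sigma+\mathbb EY)$, and so $\Sigma\le6+4\mathbb EY$. Also, $(W-V^\pi)(\xi_\tau)\le\mathbf 1\{\tau<H\}\le Y$. Hence

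$$(W-V^\pi)(\xi_0)=\mathbb E\Big[\sum_{t<\tau}\big(D_t-g(u_t)\big)+(W-V^\pi)(\xi_\tau)\Big]\le\alpha\Sigma+2\mathbb EY\le\varepsilon+3\mathbb EY.\tag{8}$$

**Step 5: summation.** A plan is played only after passing its tests. Lemma 2 therefore gives $W_t\le\hat T_0W_{t+1}$. If the chosen action uses block $B$, the test of Step 2 bounds this backup in terms of $P$:

$$W(\xi_t)\le g(u_t)+P_{u_t}W+\alpha v_t+\frac{3J\Lambda^*_B}{\eta n_B}.$$

Thus $\rho_t\le3J\Lambda^*_B/(\eta n_B)$.

At most $G$ episodes complete a block, and these contribute at most $2G$ to $\sum_eY_e$. In the other episodes, a label without a block is used at most $k+1$ times in total. An action using $B=(z,q)$ reads an entry of block $(z,q+1)$, which has $Jn_B$ entries. By (7),

$$\sum_eY_e\le2G+(k+1)Z+\frac{3J^2}{\eta}\sum_B\Lambda^*_B\le\frac{75J^3GL'}{\varepsilon}.$$

For $Y\in[0,2]$, convexity gives $\mathbb Ee^{-Y/2}\le e^{-\mathbb EY/4}$. Applying Markov's inequality to the resulting supermartingale shows that, except with probability $\delta/4$,

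$$\sum_e\mathbb E[Y_e\mid\text{past}]\le2\sum_eY_e+4\log(4/\delta).$$

The sum of (8) over episodes is therefore at most $\varepsilon K+462J^3GL'/\varepsilon$. Substituting $\varepsilon$ proves the theorem. If $\varepsilon=1$, the trivial bound $K$ suffices. $\square$

### A.5 Proof of Corollary 1

Choose the least $H\ge1$ with $\gamma_r^H,\gamma_c^H\le1/K$. Truncation then changes each sum over episodes by at most one.

**Part 1.** After the first step, the budget is determined by the state, the last allocation and the last slack. Represent each step by a known coin flip followed by a transition of the CMDP. By Remark 1, this is an augmentation with horizon $2H$ and $Z=SA$. Its size is polynomial in $S$, $A$, $H$, the number of allocations and the grid sizes.

Apply Theorem 4, and continue each episode with arbitrary shielded actions. Every policy played is shielded, so it is safe by the argument in A.2.

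**Part 2.** Use the objectives $\ell_\lambda(y)$ of A.2, with $\lambda\in\{0,1/K,\dots,1\}$ stored in the augmented state. Write $W^e(\lambda)$ for the planned initial value, and put $\bar d=1-d-1/K$.

Let $o_e$ be the largest $o\in[-1,1]$ such that $\ell_\lambda(o,\bar d)\le W^e(\lambda)$ for all grid points $\lambda$, or $-1$ if there is none. Optimism and the feasibility of $d$ ensure that such an $o$ exists and that $o_e\ge\mathrm{OPT}(d)-1/K$.

Let $\hat y_e$ be the realized truncated reward and saving. Choose $\lambda_e$ by online gradient ascent on the bounded affine gains

$$\phi_e(\lambda)=\ell_\lambda\big((o_e,\bar d)-\hat y_e\big),$$

rounding each iterate to the grid. This has regret $O(\sqrt K)$ [26], so

$$\max_{\lambda\in\{0,1\}}\sum_e\phi_e(\lambda)\le\sum_e\big(W^e(\lambda_e)-\ell_{\lambda_e}(\hat y_e)\big)+O(\sqrt K).$$

By Theorem 4 and Azuma's inequality, the right side is $\tilde O(\sqrt{SAK})$. Applying Azuma's inequality to each coordinate of $\hat y_e$, the choice $\lambda=0$ gives the regret bound and the choice $\lambda=1$ gives the violation bound. $\square$
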